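# Counting Congested Links Can Be Exponentially Faster than Bottleneck Feedback for Maximizing Total User Utility

Claude

*Autonomous unpublished manuscript*

Abstract—**We study how the time needed to maximize total user utility depends on the congestion feedback. Kar, Sarkar and Tassiulas showed that it suffices to tell each user the number of congested links on its path, and asked whether less would do. We first show that this count permits fast convergence. For concave utilities with slopes bounded above and away from zero, we give a deterministic synchronous algorithm whose links keep no state. It reaches any fixed accuracy in a number of rounds polylogarithmic in the path length $\bar L$, the overbooking of the links and the ratio of the slope bounds. We then show that bottleneck feedback is exponentially slower in the worst case. Suppose that links are ranked by a common monotone rule, that each user learns everything about the top $\kappa$ links on its path, and that users respect their rate limits. Then $T$ rounds guarantee only a fraction $O(\kappa T/\bar L)$ of the optimum, even with a centralized randomized controller. This covers the one-bit OR of the congestion indicators. Finally, if link thresholds fluctuate slightly and together, any fixed quantization that merges two counts $p<q$ needs time linear in the number of users to guarantee a constant fraction above $p/q$.**

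## I. Introduction

A rate control protocol has to divide link capacities among users who know little about the network or about each other. A widely accepted goal is to maximize the sum of the user utilities [2]. Since users learn about the network only through congestion signals, a basic design question is what these signals must contain for the goal to be reached quickly.

Two kinds of signal dominate the literature. In the first, each link computes a real-valued price, and a user receives the sum of the prices on its path [2], [3]. In the second, a user hears only about the worst link on its path. This may be a single bit saying whether that link is overloaded, or a precise measurement of it [9], [10], [11].

Kar, Sarkar and Tassiulas [1] proposed a third signal, *the number of congested links on the path*. It takes $\lfloor\log_2\bar L\rfloor+1$ bits when paths have at most $\bar L$ links, and a link only has to compare its load with its capacity. They proved asymptotic convergence to the optimal rates. They also showed that their algorithm fails if the count is replaced by one bit, and asked whether another method could manage with fewer bits. Convergence with estimated link loads was left open as well.

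In this paper we answer a quantitative form of their question, in a synchronous model. There are three main results.

1. *The count permits polylogarithmic convergence.* Let the utility slopes lie in $[a,A]$ with $a>0$, and let no link be overbooked by more than a factor $\Gamma$. Our algorithm attains a fraction $1-O(\epsilon)$ of the optimum in $O(\epsilon^{-2}\log(2\bar LA/a)\log(\bar L\Gamma/\epsilon))$ rounds. It tolerates small adversarial errors in the link measurements.

2. *Bottleneck feedback does not, whatever its precision.* Let links be ranked by a common monotone rule, and let users stay within their rate limits. Then reports on the $\kappa$ worst links of each path need $\Omega(\bar L/\kappa)$ rounds to guarantee any constant fraction of the optimum. On the same networks the count needs $O(\log^2\bar L)$ rounds. A centralized controller matches the lower bound up to a logarithmic factor.

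3. *With fluctuating thresholds, no fixed shorter encoding of the count is adequate.* If two counts $p<q$ produce the same signal, then guaranteeing a constant fraction above $p/q$ takes time linear in the number of users.

The lower bounds concern speed. They do not exclude eventual convergence with one bit.

Section II gives the model, Section III the algorithm, and Section IV its convergence properties. Section V states the lower bounds. We return to the question of [1] in Section VI, review other work in Section VII, and conclude in Section VIII. The proofs are in the Appendix.

## II. Problem Statement

We use the model of [1]. There is a set $L$ of links with capacities $c_l$, and a set $S$ of sessions (users). Session $s$ uses a set $L_s$ of at most $\bar L$ links, called its path, and $S_l$ is the set of sessions using link $l$. The rate $x_s$ lies in $X_s=[b_s,B_s]$, and $X_S=\prod_sX_s$. The utility $U_s$ is continuous and concave on $X_s$. We normalize $U_s(b_s)=0$, so all approximation ratios refer to the utility gained above the minimum rates. The problem is

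$$\mathbf P:\qquad\max\ U(x)=\sum_{s\in S}U_s(x_s)\quad\text{subject to}\quad x\in X_S,\quad\sum_{s\in S_l}x_s\le c_l\ \ \forall l\in L.$$

Its optimal value is $U^*$. We make the following two assumptions, in which $U_s'$ is the right derivative.

*Assumption 1:* (Bounded slope) $0<a\le U_s'\le A<\infty$ on $[b_s,B_s)$ for every $s$.

*Assumption 2:* (Bounded overbooking) Every residual capacity $r_l=c_l-\sum_{s\in S_l}b_s$ is positive, and $\Gamma\ge1$ satisfies $\sum_{s\in S_l}(B_s-b_s)\le\Gamma r_l$ for all $l$.

Time is divided into rounds. In each round the sessions transmit, and link $l$ sets an indicator

$$e_l=\begin{cases}0&\text{if }\sum_{s\in S_l}x_s\le c_l,\\1&\text{if }\sum_{s\in S_l}x_s>c_l+\tau r_l.\end{cases}\tag{1}$$

Between the two thresholds either value is allowed. The tolerance $\tau\ge0$ accounts for estimation errors, and $\tau=0$ gives the exact links of [1]. The *count* of session $s$ is $\tilde e_s=\sum_{l\in L_s}e_l$.

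To treat shorter signals, let session $s$ receive $f(\tilde e_s)$ for a fixed *feedback map* $f$ on $\{0,\dots,\bar L\}$. We require $f(e)\ne f(0)$ for $e\ge1$, since otherwise congestion on $e$ identical links in series could go unnoticed. The *distortion* of $f$ is

$$\rho(f)=\max\{q/p:\ 1\le p\le q\le\bar L,\ f(p)=f(q)\}.$$

The full count has distortion $1$. The saturating counter $f(e)=\min(e,\kappa)$, with $\kappa\le\bar L$, has distortion $\bar L/\kappa$. The case $\kappa=1$ is the one-bit OR.

## III. A Distributed Algorithm

### A. An iterative procedure

Fix $\epsilon\in(0,1/16]$. Each session first makes a standard piecewise linear approximation of its utility. For each integer $i\ge0$ it considers the interval on which $a(1+\epsilon)^i\le U_s'<a(1+\epsilon)^{i+1}$. Each such interval $I_j$ of positive length is a *layer*, with length $h_j$ and weight $w_j=a(1+\epsilon)^i$.

The session keeps a rate $u_j$ for each of its layers. Layer $j$ uses the links of its session. It also uses a private *virtual link* of residual capacity $h_j/(1+4\epsilon)$, which the session simulates.

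Define

$$K=1+\Big\lceil\log_2\frac{2(\bar L+1)A}{a}\Big\rceil,\qquad\beta_k=\frac{2^k\epsilon a}{\bar L+1},\qquad\sigma_k=(1+\tau)^{K-k},\qquad\mu=\frac{\epsilon^2}{\bar L\Gamma}.$$

The algorithm starts from $u^{(0)}=0$ and runs in *cycles* of $K$ rounds. Cycle $n$ begins with an increase,

$$u_j[0]=(1+\epsilon)u_j^{(n-1)}+\mu h_j.\tag{2}$$

This is followed by a *sweep* of rounds $k=0,\dots,K-1$. In round $k$, session $s$ transmits at rate

$$b_s+\sigma_k\sum_{j\text{ of }s}u_j[k].\tag{3}$$

It decodes its signal as the smallest count consistent with that signal. Let $m_s[k]$ be the least count it has decoded so far in this sweep. For each of its layers it sets

$$m_j[k]=m_s[k]+\mathbf 1\Big(\sigma_ku_j[k]>\frac{h_j}{1+4\epsilon}\Big),\qquad u_j[k+1]=\frac{u_j[k]}{1+\beta_km_j[k]/w_j}.\tag{4}$$

The cycle ends with $u^{(n)}=u[K]$ and $x_s^{(n)}=b_s+\sum_{j\text{ of }s}u_j^{(n)}$.

With exact links and the full count, $\sigma_k=1$ and $m_s[k]$ is just the current count. The rule is then to increase once, and to back off according to the count with a step-size that doubles in every round.

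### B. Distributed implementation

The links do exactly what they do in [1]: each adds its indicator to a field in the passing ACK packets. They store no price and do not take part in the cycle schedule. The sessions need a common round counter, the map $f$, and the constants $\epsilon,\tau,a,A,\bar L,\Gamma$. Loose bounds for the last four are adequate, because they enter the running time only through logarithms. No identifiers or random numbers are used, and the utilities remain private. A round must be long enough for the feedback to reflect the rates of that round.

## IV. Convergence Analysis

### A. Assumptions

In addition to Assumptions 1 and 2, we need the links to be reasonably accurate.

*Assumption 3:* (Link accuracy) $\tau\le\epsilon/(2K)$.

Note that this tolerance does not shrink as the number of sessions grows. Let

$$N_0=\big\lceil\epsilon^{-2}(2+\ln(1/\mu))\big\rceil.$$

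Then $N_0$ cycles take $KN_0=O(\epsilon^{-2}\log(2\bar LA/a)\log(\bar L\Gamma/\epsilon))$ rounds.

### B. Convergence with an arbitrary feedback map

*Theorem 1:* Let Assumptions 1–3 hold, and run (2)–(4) with a feedback map $f$. Every $x^{(n)}$ is feasible for **P**. Every transmitted vector lies in $X_S$ and loads each link $l$ by at most $c_l+4\epsilon r_l$. For every $N\ge N_0$,

$$U\Big(\frac1N\sum_{n=1}^Nx^{(n)}\Big)\ge\frac{1-16\epsilon}{\rho(f)}\,U^*.$$

### C. Convergence with the full count

With the full count no averaging is needed. The utility becomes nearly optimal and stays so.

*Theorem 2:* Let Assumptions 1–3 hold and let $\rho(f)=1$. For every $n\ge N_0$,

$$U(x^{(n)})\ge(1-44\,\epsilon\ln N_0)\,U^*.$$

The same bound holds for every rate vector transmitted during cycle $n$.

The additional factor is small, since $\ln N_0=O(\log(1/\epsilon)+\log\log(4\bar L\Gamma))$.

## V. Lower Bounds

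Our lower bounds apply to a central *controller*, which can simulate any distributed algorithm. It knows $\bar L$, the sessions, their rate limits and their utilities, but not the links. It may use randomness and unlimited computation. In each of $T$ rounds it chooses $x(t)\in X_S$ and sees the feedback of all sessions. It may overload links freely during these rounds. It then outputs $\hat x\in X_S$.

### A. Bottleneck feedback

The *level* of a link with load $y$ and capacity $c$ is $\varphi(y,c)$, where either $\varphi=y-c$ at all links or $\varphi=y/c$ at all links. The *score* of a link in round $t$ is a function $F_t$ of its levels in rounds $1,\dots,t$. We require only that $F_t$ is the same at all links and is nondecreasing in each argument. Examples are the current utilization, the backlog of a fluid queue, and the link price of [3] with a common step-size and initial value.

Links are ranked by decreasing score, with ties broken by a fixed order that is part of the network. Under *$\kappa$-bottleneck feedback*, the $\kappa$ highest-ranked links of every path (all of them, if there are fewer) are *reported* in every round. A report contains the link's name, its capacity and its entire set of sessions. These determine all its loads and scores exactly.

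When the score is the current level, this feedback determines $\min(\tilde e_s,\kappa)$ for exact links. It therefore includes the saturating counter and the one-bit OR.

*Theorem 3:* Let $\kappa,T,\bar L$ be positive integers with $40\kappa T<\bar L$. Consider any scoring rule as above, and any controller that uses $T$ rounds of $\kappa$-bottleneck feedback with rates in $X_S$. There is a network on which, with probability at least $2/3$, either $\hat x$ is infeasible or

$$U(\hat x)\le\frac{40\,\kappa T}{\bar L}\,U^*.$$

The network has paths of at most $\bar L$ links, size polynomial in $\bar L$, utilities $U_s(x_s)=x_s-b_s$, and $\Gamma\le\bar L^2$.

On these networks, Theorem 1 obtains 99% of the optimum from the count in $O(\log^2\bar L)$ rounds. An exact description of the bottleneck needs $\Omega(\bar L)$ rounds to guarantee even 1%.

Theorem 3 is tight, up to logarithmic factors, at both ends of its range. For polylogarithmic $T$, Theorem 1 with the saturating counter attains a fraction $(1-16\epsilon)\kappa/\bar L$. The other end is covered by the following result.

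*Proposition 1:* Let Assumptions 1 and 2 hold, and let the score be the current level. With $\kappa$-bottleneck feedback, a deterministic central controller finds a feasible $\hat x$ with $U(\hat x)\ge(1-16\epsilon)U^*$ in $N_0\lceil\bar L/\kappa\rceil$ rounds.

### B. Quantized counts with fluctuating thresholds

Theorem 3 needs long paths. If the links are slightly inexact, a separation appears already with two links. Consider links of capacity $1$ that signal congestion in round $t$ exactly when their load exceeds $1+\xi_t$. The $\xi_t$ are independent, uniform on $[0,\tau]$, and common to all links. A small background flow crossing these links would have such an effect. With zero minimum rates, this is a special case of (1).

*Theorem 4:* Let $f(p)=f(q)$ with $1\le p<q\le\bar L$, and let $\tau,\eta\in(0,1)$. Take any set $S$ of at least $q$ sessions with $X_s=[0,1]$ and $U_s(x_s)=x_s$. For every controller using $T$ rounds of the feedback $f(\tilde e_s)$, there is a network of $q$ such links on which

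$$\Pr\Big(\hat x\text{ is feasible and }U(\hat x)>\frac{p}{q}\cdot\frac{U^*}{1-\eta}\Big)\le\frac q{|S|}\Big(\frac{4T}\tau+\frac1\eta\Big).$$

This holds even if the controller may transmit at arbitrary nonnegative rates.

To compare this with Theorem 1, fix $f$, $\epsilon$, $\eta$ and a positive $\tau$ satisfying Assumption 3. Consider networks with unit capacities and sessions as in Theorem 4, so that we may take $\Gamma=|S|$. A fraction $(1-16\epsilon)/\rho(f)$ of the optimum is attainable in $O(\log|S|)$ rounds. Guaranteeing more than $1/((1-\eta)\rho(f))$ requires $\Omega(|S|)$ rounds. In this sense the distortion determines what a feedback map can achieve in a large network.

## VI. Discussion

### A. The algorithm of Kar, Sarkar and Tassiulas

We take from [1] the signal and the idea of backing off according to it. That work in turn builds on Poljak's method [4]. The updates in [1] are additive, and the analysis requires the back-off step to be small and the increase step to be much smaller still.

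The new element here is the doubling sweep. Counts cannot rise during a sweep, so the load removed from a link in one round is at most twice the load removed in the round before. If the link is still congested, that earlier amount was only $O(\epsilon)r_l$. Hence no step takes a congested link far below its capacity, although the step-size passes through every relevant scale in $K$ rounds.

### B. One-bit congestion feedback

The counterexample in [1] shows that one particular algorithm fails with the OR bit. Theorems 3 and 4 apply to all algorithms. With exact links and respected rate limits, the OR bit needs $\Omega(\bar L)$ rounds to guarantee a constant fraction of the optimum. With fluctuating thresholds, it needs $\Omega(\tau|S|)$ rounds to guarantee 51% of the optimum on two links.

Moreover, a map into fewer than $\lfloor\log_2\bar L\rfloor+1$ bits cannot be injective on $\{0,\dots,\bar L\}$. Thus, among fixed feedback maps and with fluctuating thresholds, the field width used in [1] is the smallest that allows arbitrarily good approximation in time sublinear in $|S|$.

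Other deterministic uses of a small field do not escape Theorem 3 if all links act alike. Suppose that an uncongested link leaves a $b$-bit field unchanged, and that every congested link applies the same map $\pi$ to it. With $d=(2^b)!$ we have $\pi^{de}=\pi^d$ for all $e\ge1$, because after $d$ steps every value lies on a cycle whose length divides $d$. Replacing each exact link by $d$ copies therefore reduces this feedback to the OR bit. The $\Omega(\bar L)$ bound follows for each fixed $b$.

## VII. Related Work

Price-based rate control goes back to Kelly, Maulloo and Tan [2] and Low and Lapsley [3]. A sum of prices can be conveyed through very few bits per packet, either by independent random marking [5] or by deterministic marking that uses a link's position on the path [6]. These schemes fall outside our lower bounds, because identically loaded links need not act identically.

Wirth et al. [7] optimize the sharing of one resource using a binary capacity signal. Alam et al. [8] consider several resources, with a separate signal for each. MaxNet [9], JetMax [10] and Poseidon [11] use feedback from one link of the path and aim at max-min fairness. Theorem 3 says nothing against that aim. It limits how quickly any source rule can maximize total utility from monotone bottleneck signals.

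Polylogarithmic running times for packing linear programs were first obtained by Luby and Nisan [12]. They were brought to flow control and distributed settings in [13], [14], [15], and extended to $\alpha$-fair utilities in [19]. Following Allen-Zhu and Orecchia [16], the algorithms of [17], [18] take $\tilde O(\epsilon^{-2})$ distributed iterations. Diakonikolas and Kornowski [20] recently obtained parallel depth $\tilde O(1/\epsilon)$, with a nearly matching deterministic lower bound for matrix-vector queries.

All of these packing algorithms use real-valued information about the constraints, such as slacks, exponential prices or loss rates. Theorem 1 does not improve their dependence on $\epsilon$. Its contribution is that the unweighted number of violated constraints is enough. The matching algorithm of [21] also updates on the sign of an overload, but it stores and communicates a real weight for each constraint.

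Several of our proof tools are borrowed. The entropy potential is standard in mirror descent and was used for packing in [16]. The passage from averages to the last iterate follows Shamir and Zhang [22]. Comparing runs on indistinguishable inputs is the usual method in oracle complexity [23]. To our knowledge, the doubling sweep and the two lower bounds are new.

## VIII. Conclusions and Future Work

In synchronous networks with bounded utility slopes, the number of congested links is enough for polylogarithmic convergence. Monotone bottleneck feedback of unlimited precision is exponentially slower in the worst case. Under small common fluctuations of the thresholds, so is every fixed quantization that loses information, once the required accuracy exceeds what its distortion allows.

Several questions remain. Our algorithm relies on a common round counter, and we do not know whether this can be avoided. The proof of Theorem 3 uses many sessions whose maximum rates are small compared with the capacities, so it does not cover sessions that can fill a link on their own. Proposition 1 uses full link reports, and we have not proved a matching upper bound for the OR bit alone.

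## Appendix

### A. Proofs of the upper bounds

In this part, links include the virtual links. The indicator of a virtual link is the one appearing in (4). For layer rates $u\ge0$, let $y_l(u)$ be the sum of $u_j$ over the layers using $l$, and let $V(u)=\sum_jw_ju_j$. Call $u$ *admissible* if $y_l(u)\le r_l$ for all $l$. Let $V^*$ be the maximum of $V$ over admissible vectors. We write $\rho=\rho(f)$ and note that $1\le\rho\le\bar L$.

We prove three lemmas and then derive the theorems.

*Lemma 1:* (a) If $u$ is admissible, then the vector $x_s=b_s+\sum_{j\text{ of }s}u_j$ is feasible for **P**, and $U(x)\ge V(u)$.

(b) $V^*\ge(1-5\epsilon)U^*$.

(c) $\mu y_l(h)\le\epsilon r_l$ for all $l$, and $\mu V(h)\le2\epsilon^2V^*/\rho$.

*Proof:* (a) The virtual links give $u_j\le h_j$, so $x\in X_S$. The real links give the capacity constraints. Choose in each $I_j$ a subinterval of length $u_j$. For session $s$, the union of these subintervals has length $x_s-b_s$. Since $U_s'$ is nonincreasing, its integral over $[b_s,x_s]$ is at least its integral over the union. The latter is at least $\sum_{j\text{ of }s}w_ju_j$.

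(b) Let $x^*$ be optimal for **P**. For a layer $j$ of $s$, put $u_j=|I_j\cap[b_s,x_s^*]|/(1+4\epsilon)$. This vector is admissible. Since $U_s'\le(1+\epsilon)w_j$ on $I_j$,

$$V(u)\ge\frac{U^*}{(1+\epsilon)(1+4\epsilon)}\ge(1-5\epsilon)U^*.$$

(c) By Assumption 2, $h/(2\Gamma)$ is admissible. Thus $y_l(h)\le2\Gamma r_l$ and $V(h)\le2\Gamma V^*$. Both claims follow from the definition of $\mu$. □

For an admissible $v$, put $\theta=(1-7\epsilon)/\rho$ and $z=\theta v$. For $u>0$ define

$$\Psi_v(u)=\sum_jw_j\Big(u_j-z_j+z_j\ln\frac{z_j}{u_j}\Big),$$

with $0\ln0=0$. Every term of this sum is nonnegative.

*Lemma 2:* Suppose that a sweep starts from $u[0]>0$ with $y_l(u[0])\le(1+2\epsilon)r_l$ for all $l$. Then $u[K]$ is admissible, and $\Psi_v(u[K])\le\Psi_v(u[0])$ for every admissible $v$.

*Proof:* Write $y_l[k]=y_l(u[k])$, which is nonincreasing in $k$. Let $C_k$ be the set of links whose indicator is $1$ in round $k$. By (1), (3) and (4),

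$$\sigma_ky_l[k]>(1+\tau)r_l\ \Longrightarrow\ l\in C_k\ \Longrightarrow\ \sigma_ky_l[k]>r_l.\tag{5}$$

If $l\in C_{k+1}$, then $\sigma_ky_l[k]\ge(1+\tau)\sigma_{k+1}y_l[k+1]>(1+\tau)r_l$. Hence $C_{k+1}\subseteq C_k$.

Let $\tilde e_j[k]$ be the number of links of $C_k$ used by layer $j$. A count $e$ is decoded as an integer in $[e/\rho,e]$, and the true counts are nonincreasing. Therefore $m_j[k]$ is a nonincreasing sequence of integers, and

$$\tilde e_j[k]/\rho\le m_j[k]\le\tilde e_j[k]\le\bar L+1.\tag{6}$$

We first show admissibility. If $l\notin C_{K-1}$, then (5) and $\sigma_{K-1}=1+\tau$ give $y_l[K]\le y_l[K-1]\le r_l$. If $l\in C_{K-1}$, every layer using $l$ has $m_j[K-1]\ge1$. Since $\beta_{K-1}\ge2\epsilon A$ and $w_j\le A$, its rate is divided by at least $1+2\epsilon$. So $y_l[K]\le r_l$ in this case too.

Next we show that

$$y_l[k+1]\ge(1-7\epsilon)r_l\qquad\forall l\in C_k.\tag{7}$$

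Assumption 3 gives $\sigma_k\le\exp(\epsilon/2)\le1+\epsilon$. By (5), $y_l[k]\ge(1-\epsilon)r_l$ for $l\in C_k$. There are two cases.

*Case 1:* $k=0$. By (6), $\beta_0m_j[0]/w_j\le\epsilon$. Thus $y_l[1]\ge(1-\epsilon)^2r_l$, which implies (7).

*Case 2:* $k\ge1$. By (4), the decrement of layer $j$ is

$$d_j[k]:=u_j[k]-u_j[k+1]=\beta_km_j[k]u_j[k+1]/w_j.\tag{8}$$

Here $\beta_k=2\beta_{k-1}$, while $m_j$ and $u_j$ are nonincreasing. Hence $d_j[k]\le2d_j[k-1]$. Summing over the layers using $l$ gives

$$y_l[k+1]\ge3y_l[k]-2y_l[k-1]\ge3(1-\epsilon)r_l-2(1+2\epsilon)r_l=(1-7\epsilon)r_l.$$

This proves (7).

Finally, we use (8) and $\ln(1+\alpha)\le\alpha$, and then (6), to obtain

$$\begin{aligned}\Psi_v(u[k+1])-\Psi_v(u[k])&=\sum_jw_j\Big(z_j\ln\Big(1+\frac{\beta_km_j[k]}{w_j}\Big)-d_j[k]\Big)\\&\le\beta_k\sum_jm_j[k]\big(z_j-u_j[k+1]\big)\\&\le\beta_k\sum_j\tilde e_j[k]\big(z_j-u_j[k+1]/\rho\big)\\&=\beta_k\sum_{l\in C_k}\big(y_l(z)-y_l[k+1]/\rho\big).\end{aligned}$$

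Since $y_l(z)\le\theta r_l$, each term of the last sum is nonpositive by (7). □

If $u^{(n-1)}$ is admissible, then (2) and Lemma 1(c) give the hypothesis of Lemma 2. By induction, every $u^{(n)}$ is admissible. Write $V_n=V(u^{(n)})$.

*Lemma 3:* Let $\bar V$ be the average of $V_n$ over $N$ consecutive cycles, starting with cycle $n_1\ge1$. For every admissible $v$,

$$\bar V\ge\frac{V(v)-10\epsilon V^*}{\rho}-\frac{\Psi_v(u^{(n_1)})}{\epsilon N}.\tag{9}$$

If $N\ge N_0$, and either $n_1=1$ or $\rho=1$, then

$$\bar V\ge(1-11\epsilon)V^*/\rho.\tag{10}$$

*Proof:* The increase (2), applied to $u^{(n)}$, raises $\Psi_v$ by at most

$$\epsilon V_n+\mu V(h)-\theta V(v)\ln(1+\epsilon).$$

The following sweep does not raise $\Psi_v$. Using Lemma 1(c), the bound $(1-7\epsilon)\ln(1+\epsilon)\ge\epsilon(1-8\epsilon)$, and $V(v)\le V^*$, we get

$$\Psi_v(u^{(n+1)})-\Psi_v(u^{(n)})\le\epsilon\Big(V_n-\frac{V(v)-10\epsilon V^*}{\rho}\Big).$$

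Summing over the $N$ cycles and using $\Psi_v\ge0$ gives (9).

Now take $v$ with $V(v)=V^*$, and let $u[0]$ be the start of the sweep in cycle $n_1$. Since $z_j\le h_j$ and $u_j[0]\ge\mu h_j$,

$$\Psi_v(u^{(n_1)})\le\Psi_v(u[0])\le V(u[0])+(V^*/\rho)\ln(1/\mu).$$

If $n_1=1$, then $V(u[0])=\mu V(h)\le2V^*/\rho$. If $\rho=1$, then $V(u[0])\le(1+2\epsilon)V^*\le2V^*/\rho$. In either case, for $N\ge N_0$ the last term of (9) is at most $\epsilon V^*/\rho$. This gives (10). □

*Proof of Theorem 1:* Each $x^{(n)}$ is feasible by Lemma 1(a). In every round,

$$\sigma_ky_l[k]\le(1+\epsilon)(1+2\epsilon)r_l\le(1+4\epsilon)r_l.$$

For real links this is the stated load bound. For virtual links it gives $\sigma_ku_j[k]\le h_j$, so the transmitted vector lies in $X_S$. The utility bound follows from the concavity of $U$, Lemma 1(a), inequality (10) with $n_1=1$, and Lemma 1(b). □

*Proof of Theorem 2:* Fix $n\ge N_0$, and let $\bar V_i$ be the average of $V_{n-i+1},\dots,V_n$. For $1\le i<N_0$, take $v=u^{(n-i)}$. Since $\theta=1-7\epsilon$ and $\ln\theta\le\theta-1$,

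$$\Psi_v(u^{(n-i)})=(1-\theta+\theta\ln\theta)V_{n-i}\le(1-\theta)^2V^*=49\epsilon^2V^*.$$

Applying (9) to the last $i+1\ge2$ cycles gives $V_{n-i}\le\bar V_{i+1}+35\epsilon V^*$. Therefore

$$i\bar V_i=(i+1)\bar V_{i+1}-V_{n-i}\ge i\bar V_{i+1}-35\epsilon V^*.$$

Divide by $i$, sum over $i$, and apply (10). We obtain

$$V_n=\bar V_1\ge\bar V_{N_0}-35\epsilon(1+\ln N_0)V^*\ge(1-46\epsilon-35\epsilon\ln N_0)V^*.$$

Lemma 1 and $U\ge0$ now give $U(x^{(n)})\ge(1-51\epsilon-35\epsilon\ln N_0)U^*$. Since $N_0\ge512$, we have $51\le9\ln N_0$, and the bound follows. Every vector transmitted in cycle $n$ is at least $x^{(n)}$ in each coordinate, which proves the last statement. □

*Proof of Proposition 1:* The controller keeps a list of known links, which initially contains the virtual links. It begins each cycle with (2), and then simulates a sweep on the known links with $\tau=0$ and the full count. Next it repeats the following $\lceil\bar L/\kappa\rceil$ times: transmit the current rates, add the reported links to the list, and simulate another sweep.

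Rates only decrease after (2). Hence Lemma 2, applied to the known links, holds for every simulated sweep. No sweep raises $\Psi_v$, and no known link is overloaded at any transmission. In particular the transmitted rates lie in $X_S$.

Overloaded links outrank all others. Thus a path with more than $\kappa$ overloaded links reveals $\kappa$ new ones. This cannot happen in all $\lceil\bar L/\kappa\rceil$ rounds, since the path has at most $\bar L$ links. So in some round all overloaded links of the path are reported. The next sweep clears them, and the path stays clear for the rest of the cycle.

The cycle therefore ends at an admissible vector. The proof of Lemma 3 applies with $\rho=1$, and the controller outputs the average of $x^{(1)},\dots,x^{(N_0)}$. □

### B. Proof of the bound for bottleneck feedback

Let

$$W=8\kappa T,\qquad M=\bar L-W,\qquad\delta=\frac1{384W^2T},\qquad Z=\frac{128W^3M^2T}{\delta^2}.$$

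Then $M>4\bar L/5>W$, and $Z$ is an integer bounded by a polynomial in $\bar L$. There are $W$ *groups* of $Z$ sessions each, with $b_s=1/Z$, $B_s=(M+1)/Z$ and $U_s=x_s-b_s$.

We build a random network $\mathcal N$ from $W$ *blocks* of $M$ links each. All links of block $i$ have the same capacity $\gamma_i$, which is uniform on $[4,5]$. A session of group $i$ uses every link of block $i$, and one uniformly chosen link from each other block. All these choices are independent. Paths have $M+W-1<\bar L$ links. Ties in the ranking favor blocks of smaller index.

Let $\mathcal N_{-i}$ be $\mathcal N$ with block $i$ deleted, and let $\mathcal N_{-ij}$ be $\mathcal N$ with blocks $i$ and $j$ deleted. The sessions and the remaining link names are unchanged. We use the same random choices of the controller in the runs on all these networks.

The hard network will be $\mathcal N_{-i}$ for a random $i$. Its optimum gives a large rate to group $i$, so the controller has to find the missing block. It is hindered because each block reaches every session, and its highest-ranked blocks hide the others.

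For a fixed $x\in X_S$, let $Y_i$ be the total rate of group $i$, and let $Y=\sum_iY_i$. The load of a link in block $i$ has mean

$$\bar y_i=Y_i+(Y-Y_i)/M\ge1$$

and variance at most $\sum_sx_s^2/M\le4WM/Z$. By Chebyshev's inequality,

$$\Pr(|\text{load}-\bar y_i|>\delta)\le\frac{4WM}{Z\delta^2}=\frac1{32W^2MT}.\tag{11}$$

We say that a block is reported when one of its links is reported.

*Lemma 4:* With probability at least $15/16$, at most $\kappa T$ blocks are reported in the run on $\mathcal N$.

*Proof:* Fix $i<j$, and let $x^{ij}(1),\dots,x^{ij}(T)$ be the rates chosen in the run on $\mathcal N_{-ij}$. These are independent of the capacities and session sets of blocks $i$ and $j$. Condition on them, and consider the loads and scores that they would produce on these two blocks. Call the pair *separated* in round $t$ if, under these scores, all links of one block outrank all links of the other.

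Suppose first that each of these $2MT$ loads is within $\delta$ of its mean. Put $\Delta=6\delta$. For $|y-\bar y|\le\delta$, $\bar y\ge1$ and $\gamma\in[4,5]$,

$$\varphi(\bar y,\gamma+\Delta)\le\varphi(y,\gamma)\le\varphi(\bar y,\gamma-\Delta).$$

This is immediate for $\varphi=y-c$. For $\varphi=y/c$ it follows from $(1+\delta)(\gamma-\Delta)\le\gamma\le(1-\delta)(\gamma+\Delta)$.

Fix $t$ and define

$$g_i(\gamma)=F_t\big(\varphi(\bar y_i(1),\gamma),\dots,\varphi(\bar y_i(t),\gamma)\big),$$

and similarly $g_j$. Both functions are nonincreasing and are determined by the conditioning. All scores of block $i$ lie in $[g_i(\gamma_i+\Delta),g_i(\gamma_i-\Delta)]$, and likewise for block $j$.

Let $D=\{(\alpha,\alpha'):g_i(\alpha)\ge g_j(\alpha')\}$. If $(\gamma_i+\Delta,\gamma_j-\Delta)\in D$, then block $i$ outranks block $j$. If $(\gamma_i-\Delta,\gamma_j+\Delta)\notin D$, then block $j$ outranks block $i$.

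Along a line $\alpha+\alpha'=\text{const}$, a point can leave $D$ as $\alpha$ increases but cannot enter it. So for each value of $\gamma_i+\gamma_j$, both conditions fail only when $\gamma_i$ lies in an interval of length at most $2\Delta$. The sum ranges over $[8,10]$. Hence both conditions fail with probability at most $4\Delta=24\delta$.

There are fewer than $W^2/2$ pairs. By (11), the probability that some pair is not separated in some round is at most

$$\frac{W^2}2\Big(\frac{2MT}{32W^2MT}+24\delta T\Big)=\frac1{32}+\frac1{32}=\frac1{16}.$$

Assume now that all pairs are separated in all rounds, and consider the run on $\mathcal N$. Let $J$ be the set of blocks not reported before round $t$. Deleting links that are not reported does not change the feedback. By induction on the round, for $i,j\in J$ the rates in rounds $1,\dots,t$ equal $x^{ij}(1),\dots,x^{ij}(t)$.

It follows that the blocks of $J$ are totally ordered by the ranking in round $t$. Every session uses a link from every block, so only the top $\kappa$ blocks of $J$ can be reported in that round. Thus at most $\kappa$ new blocks are reported per round. □

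*Proof of Theorem 3:* Choose $i^*$ uniformly from $\{1,\dots,W\}$, independently of everything else, and run the controller on $\mathcal N_{-i^*}$. Say that it *succeeds* if its output is feasible and has utility greater than $4W$.

The run on $\mathcal N$ is independent of $i^*$. By Lemma 4, it reports block $i^*$ with probability at most $1/16+\kappa T/W=3/16$. If it does not report that block, the runs on $\mathcal N$ and $\mathcal N_{-i^*}$ have the same output.

A vector that is feasible for $\mathcal N_{-i^*}$ has $Y_i\le5$ for all $i\ne i^*$, and its utility is $\sum_i(Y_i-1)$. So success requires that $i^*$ be the only group with $Y_i>5$. For the output of the run on $\mathcal N$, this has probability at most $1/W\le1/8$. The probability of success is therefore at most $5/16$.

Now let $x^\circ$ give group $i^*$ its maximum rates and all other groups their minimum rates. Under $x^\circ$, every link of $\mathcal N_{-i^*}$ has mean load $1+(M+W-1)/M\le3$. Call the network *good* if all these loads are at most $3+\delta$. By (11) and a union bound over at most $WM$ links, it is good with probability at least $15/16$.

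In a good network $x^\circ$ is feasible, so $U^*\ge M$. Also $r_l\ge1/2$ for all $l$, so we may take $\Gamma=2WM\le\bar L^2$.

Conditioned on the network being good, the probability of success is at most $(5/16)/(15/16)=1/3$. Hence there is a fixed good network on which it is at most $1/3$. On that network,

$$4W\le\frac{4W}M\,U^*\le\frac{40\kappa T}{\bar L}\,U^*,$$

which proves the theorem. □

### C. Proof of the bound for quantized counts

*Proof of Theorem 4:* Number the links modulo $q$. Choose distinct *special* sessions $s_1,\dots,s_q$ uniformly at random. Session $s_i$ uses links $i,\dots,i+p-1$, and every other session uses all $q$ links. Giving rate $1/p$ to each special session, and rate zero to the others, is feasible. Every session uses at least $p$ links, so $U^*=q/p$.

We compare this network with a reference network in which every session uses all links. The two runs share the $\xi_t$ and the random choices of the controller. In the reference run, $x(t)$ is independent of the special sessions and of $\xi_t$. Condition on $x(t)$. Let $Y$ be its total rate and $Y'$ the total rate of the special sessions, so that $\mathbb EY'=qY/|S|$.

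If $Y\le1+\xi_t$, all sessions receive $f(0)$ in both networks. If $Y-Y'>1+\xi_t$, all links are congested, and all sessions receive $f(p)=f(q)$ in both networks. The feedback to $x(t)$ can therefore differ only if

$$Y-Y'\le1+\xi_t<Y.\tag{12}$$

*Case 1:* $Y\le4$. The probability of (12) is at most $\mathbb EY'/\tau\le4q/(\tau|S|)$.

*Case 2:* $Y>4$. Then (12) implies $Y'\ge Y-2>Y/2$. By Markov's inequality this has probability at most $2q/|S|\le4q/(\tau|S|)$.

Thus the two runs have the same output, except with probability at most $4qT/(\tau|S|)$.

Now let $Y$ and $Y'$ refer to the output of the reference run, which is also independent of the special sessions. If this output is feasible in the random network, then $Y-Y'\le1$. If in addition

$$Y>\frac pq\cdot\frac{U^*}{1-\eta}=\frac1{1-\eta},$$

then $Y'\ge Y-1>\eta Y$. By Markov's inequality this has probability at most $q/(\eta|S|)$.

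Adding the two bounds proves the claim on average over the choice of the special sessions. It therefore holds for at least one choice. □
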